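\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Least-squares filtering of non-uniformly sampled data\\ at a cost independent of conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic algorithm based on the Fast Multipole Method (FMM) is given for the weighted least-squares fit of a function of bandwidth $N$ to $M\geq N$ non-uniform samples. For sorted nodes at least $\delta$ apart, it finds the fitted values to within $\epsilon$ times the norm of the data in $O(M(\log\log\frac1{\delta\epsilon})^2)$ operations of exact arithmetic, including all set-up. The bound does not depend on the weights, on gaps in the sampling, or on the condition number, which may be exponential in $N$. One further FFT gives the Fourier coefficients, with error $\epsilon$ relative to their sensitivity to the data.
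\end{abstract}

\section{Introduction}

A basic task of signal processing is to project sampled data onto a band of frequencies. For $M$ equispaced samples the fast Fourier transform (FFT) does this in $O(M\log M)$ operations \cite{CT}. For non-uniform samples the projection is a least-squares problem, whose solution also defines the inverse non-uniform FFT (INUFFT).

Dutt \& Rokhlin \cite{DR} applied the FMM \cite{GR} to band-limited interpolation between uniform and non-uniform grids. Gumerov \& Duraiswami \cite{GD} refactored the kernel and obtained the cost $O(N\log N+N\log\epsilon^{-1})$. They also report linear cost when $\epsilon$ follows the observed roundoff level. Their inverse formula needs $M=N$, and they leave its error analysis open, noting a strong dependence on the nodes. For the forward problem, Reif \cite{Reif} showed that fast polynomial arithmetic can reduce the work per point to the squared logarithm of the precision. For the inverse problem with $M>N$, iterative methods \cite{FGS} slow down as the condition number $\kappa$ grows, and the direct method of \cite{KP} needs quadratic set-up. The hierarchical solver of Wilber, Epperly \& Barnett \cite{WEB} costs $O(M\log^2N\log^2\epsilon^{-1})$ for most node sets, and assumes that the matrix has full numerical rank. See \cite{Pan} for related square systems.

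Conditioning is a real obstacle. Take unit weights and nodes in $[\pi/2,3\pi/2]$. The function $(1+e^{\ii x})^{N-1}$ shows that $\kappa\geq2^{(N-1)/2}/\sqrt N$. If $M>N$, a relative perturbation of the matrix of size $2/\kappa$ can rotate its last left singular vector out of the range, which changes the projector by $1$ in norm. So a normwise backward error guarantees nothing about the filtered data until it is exponentially small, although the filter itself has norm $1$. The best bound we know for general nodes that is free of $\kappa$ is the $O(M\log^2N)$ of exact polynomial arithmetic \cite{BGY,GG}. The recent exact Fourier algorithms of \cite{OAI,YL} save only a small power of the logarithm in the underlying products.

Here we prove the bound $O(M(\log\log\frac1{\delta\epsilon})^2)$ for all $N\leq M$ and all positive weights. When $N\sim M$ and $1/\delta$, $1/\epsilon$ are at most quasi-polynomial in $M$, this replaces $\log^2M$ by $(\log\log M)^2$. The filter is then asymptotically cheaper than one FFT, however ill-conditioned the problem is. The main new step selects $N$ of the nodes, in almost linear time, so that their weighted Lagrange basis is at most quasi-polynomially large at the other nodes. This weak bound suffices because our solver depends on it only through a double logarithm. We claim no gain for the forward problem, or when both $\kappa$ and $\epsilon$ are fixed.

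\section{Formulation \& Solution}

Let $\mathcal B_N$ be the space of functions $f(x)=\sum_{n=0}^{N-1}c_ne^{\ii nx}$. We are given nodes $y_1<\dots<y_M$ in $[0,2\pi)$, with $M\geq N\geq1$, weights $w_j>0$, and complex data $g_j$. Put $\|g\|_w^2=\sum_jw_j|g_j|^2$, and use the same notation for the samples of a function. Let $f^\star\in\mathcal B_N$ minimize $\|f-g\|_w$. There are two problems: i) find $f^\star$ at the nodes; ii) find $f^\star$ at targets $x_1<\dots<x_{M'}$ in $[0,2\pi)$. The natural error scale for the second is
\[
\Lambda(x)=\max\{|f(x)|:\ f\in\mathcal B_N,\ \|f\|_w\leq1\},
\]
which is the norm of the functional $g\mapsto f^\star(x)$. A set is \emph{$\delta$-separated} if its points are at least $\delta$ apart along the circle. We count exact arithmetic operations, comparisons, array accesses and evaluations of elementary functions at unit cost.

\begin{theorem}\label{main}
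Let $0<\delta,\epsilon\leq1/4$. Suppose that the nodes are $\delta$-separated, and so are the $M'\geq0$ targets. No separation between nodes and targets is needed. A deterministic algorithm finds $\tilde g_j$ and $\tilde f_r$ with
\begin{equation}\label{goal}
\|\tilde g-f^\star\|_w\leq\epsilon\|g\|_w,\qquad
|\tilde f_r-f^\star(x_r)|\leq\epsilon\,\Lambda(x_r)\|g\|_w
\end{equation}
in $O\big((M+M')(\log\log\frac1{\delta\epsilon})^2\big)$ operations. The constant is absolute, and nothing is precomputed.
\end{theorem}

Thus each $\tilde f_r$ is the exact answer for some data within relative distance $\epsilon$ of $g$. The forward and inverse problems of \cite{GD} are the cases of uniform nodes and of uniform targets.

\begin{corollary}[INUFFT]
Let $V_{jn}=\sqrt{w_j}\,e^{\ii ny_j}$. For $\delta$-separated nodes, the coefficients of $f^\star$ can be found with Euclidean error at most $\epsilon\|g\|_w/\sigma_{\min}(V)$, by one DFT of length $N$ and $O(M(\log\log\frac1{\delta\epsilon})^2)$ further operations.
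\end{corollary}

\begin{proof}
The grid $2\pi r/N$ is $\delta$-separated, since $N\leq M\leq2\pi/\delta$. Also $\Lambda\leq\sqrt N/\sigma_{\min}(V)$. Apply Theorem~\ref{main} with tolerance $\epsilon/\sqrt N$, and use Parseval's identity.
\end{proof}

\textbf{Passage to the line.} Merge the nodes and targets, and let $y_*$ be the midpoint of the longest empty arc. This arc has length at least $\delta/2$. Let $\theta(y)\in(-\pi,\pi)$ equal $y-y_*-\pi$ modulo $2\pi$, and set
\[
t(y)=\frac{16}{\delta}\tan\frac\theta2,\qquad
\chi(y)=\Big(e^{\ii\theta/2}\cos\frac\theta2\Big)^{N-1}.
\]
The images of the nodes have gaps at least $8$, as do those of the targets. All images satisfy $|t|\leq128/\delta^2$. Let $\ell$ be the least integer with $2^\ell>256/\delta^2$. Then $\ell\geq13$ and $M,M'\leq2^{\ell-2}$. Relabel the nodes so that $t_j=t(y_j)$ increases.

Since $e^{\ii\theta}=(1+\ii\tan\frac\theta2)/(1-\ii\tan\frac\theta2)$, the space $\mathcal B_N$ consists of the functions $\chi(y)q(t(y))$ with $q$ a polynomial of degree less than $N$. Put
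\[
v_j=\sqrt{w_j}\,|\chi(y_j)|,\qquad h_j=v_jg_j/\chi(y_j).
\]
The map $g\mapsto h$ is an isometry from $\|\cdot\|_w$ to the Euclidean norm. It turns problem i) into finding $Ph$, where $P$ is the orthogonal projector onto $\mathcal V=\{(v_jq(t_j))_j:\deg q<N\}$.

\textbf{Factorization.} Let $S$ be a set of $N$ node indices, and let $\omega(t)=\prod_{k\in S}(t-t_k)$. Put $a_j=v_j\omega(t_j)$, which vanishes exactly on $S$. Put $b_k=1/(v_k\omega'(t_k))$ on $S$, and $b_k=0$ elsewhere. By Lagrange's formula, $\mathcal V$ is the graph $\{(u,Au)\}$ of the matrix
\[
A_{jk}=\frac{a_jb_k}{t_j-t_k},\qquad j\notin S,\quad k\in S.
\]
For $S$ fixed in advance this is the familiar factorization of \cite{DR,GD}. We choose $S$ from the nodes and weights.

\begin{theorem}\label{select}
For any $v_j>0$ and any $N\leq M$, one can find in $O(M\log\ell)$ operations a set $S$ of $N$ indices for which $|A_{jk}|\leq e^{\Delta}$, where $\Delta=12\ell^{12}$.
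\end{theorem}

The proof is in Section~\ref{sec:select}. Define the real matrix $H$ by
\begin{equation}\label{H}
H_{jj}=1,\qquad H_{jk}=\frac{a_jb_k+b_ja_k}{t_j-t_k}\quad(j\neq k).
\end{equation}
If $S$ is listed first, then $H=\left(\begin{smallmatrix}I&-A^T\\A&I\end{smallmatrix}\right)$. The equation $Hz=h$ says that $h=(z_S,Az_S)+(-A^Tz_{S^c},z_{S^c})$, and the second term is orthogonal to $\mathcal V$. Therefore
\begin{equation}\label{readoff}
Ph=(z_S,\ h_{S^c}-z_{S^c}).
\end{equation}
Any matrix equal to the identity plus a real skew-symmetric matrix has an inverse of norm at most $1$. Our approximation of $H$ will keep this form.

\subsection{Multilevel FMM}

Small subproblems are solved exactly, as in \cite{Reif}. We use two classical facts. Each of the following takes $O(n\log^2n)$ operations.
\begin{itemize}
\item[(E1)] Forming the coefficients of $\prod_{k\leq n}(t-t_k)$ and of the numerator of $\sum_{k\leq n}\alpha_k/(t-t_k)$, and evaluating a polynomial of degree $O(n)$ at $O(n)$ points \cite[Chs.~8--10]{GG}. This also evaluates such sums and their derivatives at $O(n)$ points. Series division gives the first $2n$ moments $\sum_k\alpha_kt_k^r$.
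\item[(E2)] Solving a nonsingular Hankel system of order $n$ \cite{BGY}.
\end{itemize}

\begin{lemma}\label{leaf}
Let $H$ have the form (\ref{H}) on $n$ distinct real points. Here $a,b$ are any real vectors such that, at each index, exactly one of them is nonzero. Systems with $H$ or $H^T$ can be solved in $O(n\log^2n)$ operations.
\end{lemma}

\begin{proof}
Let $S$ be the support of $b$. If $S$ or its complement is empty, then $H=I$. Otherwise define $\omega$ from $S$, and put $v_k=1/(b_k\omega'(t_k))$ on $S$ and $v_j=a_j/\omega(t_j)$ elsewhere. The graph of $A$ is then $\{(v_jq(t_j)):\deg q<|S|\}$. The normal equations for projecting onto it have the positive definite Hankel matrix $(\sum_jv_j^2t_j^{r+r'})$. So (E1) and (E2) give the projection, and (\ref{readoff}) gives the solution. Transposition replaces $a$ by $-a$.
\end{proof}

\textbf{Space partitioning.} Fix an integer truncation number $p\geq\ell$, and put $B=p^9$. We partition either the set of nodes or its union with the targets. Let $n$ be the number of points. Among any three consecutive points two belong to the same family, so one of any two consecutive gaps is at least $4$.

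While more than $2B+1$ points remain, split off the first $B$ or $B+1$ of them, cutting at such a gap. The resulting sets are the \emph{leaves} of a balanced binary tree, whose vertices we call \emph{boxes}. The height is at most $p$. If there is only one leaf, all the computations below are done exactly by (E1) and Lemma~\ref{leaf}, in $O(n\log^2p)$ operations. Otherwise there are $O(n/B)$ boxes.

\subsection{Kernel Expansions}

We use a rational function of the type introduced by Newman \cite{New}; see \cite{BT} for the connection with low-rank approximation. Let $\xi_\mu$ run through the $p^2$ distinct numbers $2^k(1+k'/p)$, $0\leq k,k'<p$, and put
\[
\phi(X)=\prod_\mu\frac{X-\xi_\mu}{X+\xi_\mu}.
\]
Then $|\phi|\leq1$ on $(0,\infty)$. On each interval $[2^k,2^{k+1}]$ with $0\leq k<p$, there are $p$ factors of modulus at most $1/3$. Hence $|\phi|\leq3^{-p}$ on $[1,2^p]$. Let $\rho_\mu$ be the residue of $\phi$ at $-\xi_\mu$. Then
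\begin{equation}\label{cauchy}
\frac{1-\phi(X)\phi(Y)}{X+Y}=\sum_{\mu,\mu'}\frac{\Gamma_{\mu\mu'}}{(X+\xi_\mu)(Y+\xi_{\mu'})},\qquad
\Gamma_{\mu\mu'}=\frac{\rho_\mu\rho_{\mu'}}{\xi_\mu+\xi_{\mu'}}.
\end{equation}
Indeed, $\phi(X)\phi(-X)=1$. So the left side is a polynomial of degree less than $p^2$ in each variable, divided by $\prod_\mu(X+\xi_\mu)(Y+\xi_\mu)$, and (\ref{cauchy}) is its partial fraction expansion. For $X,Y\in[1,2^p]$ it approximates $1/(X+Y)$ with relative error at most $9^{-p}$. The table $\Gamma$ costs $O(p^4)$ operations.

For the logarithm, put $R=6^p$ and write $\log(X+Y)=\log(X+R)-\int_Y^R ds/(X+s)$. Inserting (\ref{cauchy}) gives, for $X,Y\in[1,2^p]$,
\begin{equation}\label{log}
\Big|\log(X+Y)-\log R+\sum_{\mu,\mu'}\frac{\Gamma_{\mu\mu'}}{X+\xi_\mu}\log\frac{R+\xi_{\mu'}}{Y+\xi_{\mu'}}\Big|
\leq3^{-p}(1+\log R)\leq2^{-p}.
\end{equation}

Let a box have left and right children $J_-$ and $J_+$, and let $\bar t$ be the midpoint of the gap between them. For $t\in J_+$ and $t'\in J_-$ we apply (\ref{cauchy}) with $X=t-\bar t$ and $Y=\bar t-t'$, and extend the result antisymmetrically. Within a leaf we keep the exact kernel. This defines an antisymmetric approximation $\widehat C(t,t')$ to $1/(t-t')$, with relative error at most $9^{-p}$.

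Attach the poles $\bar t-\xi_\mu$ to $J_+$ and the poles $\bar t+\xi_\mu$ to $J_-$. The \emph{list} of a box consists of the poles attached to it and to its ancestors, with repetitions allowed. It has at most $p^3$ entries, and none of them is a point of the box.

\begin{lemma}\label{sums}
Given $S$ and numbers $\alpha_k$, the following can be found in $O(n\log^2p)$ operations:
\begin{itemize}
\item[(a)] $\sum_{k\in S}\widehat C(t,t_k)\alpha_k$ and $\omega(t)$, at all points $t$ not indexed by $S$;
\item[(b)] $\omega'(t_k)$ for all $k\in S$.
\end{itemize}
The values of $\omega$ and $\omega'$ are correct up to factors $e^{\vartheta}$ with real $|\vartheta|\leq M2^{-p}$.
\end{lemma}

\begin{proof}
For each box $J$ and each $\zeta$ in its list, compute
\[
|S\cap J|,\qquad\sum_{k\in S\cap J}\frac{\alpha_k}{t_k-\zeta},\qquad\sum_{k\in S\cap J}\log|t_k-\zeta|.
\]
At a leaf use (E1); the last sum is the logarithm of the modulus of a polynomial. At other boxes add the values of the children.

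By (\ref{cauchy}) and (\ref{log}), the approximate contribution of a box at a point $t$ of its sibling is a constant plus a combination of the functions $1/(t-\zeta)$, where $\zeta$ runs over the poles attached to the sibling. For (\ref{log}) we take $X$ to be the distance from $t$ to $\bar t$. The coefficients cost $O(p^4)$ operations. Pass them down the tree. At each leaf, evaluate the accumulated rational function and the contribution of the leaf itself by (E1). Each logarithm has error at most $2^{-p}$, and the signs of the products are found by counting.
\end{proof}

Let $\widehat H$ be the matrix (\ref{H}) with $\widehat C(t_j,t_k)$ in place of $1/(t_j-t_k)$. We solve with it by hierarchical elimination, in the manner of \cite{MR}. At the leaves we use the classical fact that inversion preserves displacement structure \cite{HR}.

\begin{lemma}\label{solve}
For $a,b$ as in Lemma~\ref{leaf}, the system $\widehat H\hat z=h$ can be solved exactly in $O(M\log^2p)$ operations.
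\end{lemma}

\begin{proof}
For a box $J$, let $\widehat H_J$ be the principal submatrix. It is the identity plus a skew-symmetric matrix, so it is invertible. Restricting to $J$, write
\[
G=[a\ \ b],\quad Z=\diag(t_j),\quad D_\zeta=(Z-\zeta)^{-1},\quad
\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $U_J$ have the block columns $D_\zeta G$, for $\zeta$ in the list of $J$. An upward pass computes
\[
E_J=U_J^T\widehat H_J^{-1}U_J,\qquad s_J=U_J^T\widehat H_J^{-1}h_J.
\]

\emph{Leaves.} Here $H=\widehat H_J$ has the form (\ref{H}), so $ZH-HZ=G\Sigma G^T$. Find $G_1=H^{-1}G$, $G_2=H^{-T}G$ and $H^{-1}h_J$ by Lemma~\ref{leaf}. Since $H^{-1}Z-ZH^{-1}=G_1\Sigma G_2^T$, we have $D_\zeta H^{-1}-H^{-1}D_\zeta=D_\zeta G_1\Sigma G_2^TD_\zeta$. Hence
\[
H^{-1}D_\zeta G=D_\zeta G_1\Theta(\zeta),\qquad\Theta(\zeta)=I_2-\Sigma G_2^TD_\zeta G.
\]
With $\Phi(\zeta)=G^TD_\zeta G_1$, the $(\zeta',\zeta)$ block of $E_J$ is therefore
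\[
\frac{\Phi(\zeta')-\Phi(\zeta)}{\zeta'-\zeta}\,\Theta(\zeta),
\]
or $\Phi'(\zeta)\Theta(\zeta)$ if $\zeta'=\zeta$. By (E1), the values of $\Phi$, $\Phi'$ and $\Theta$ on the list, and the vector $s_J$, cost $O(B\log^2B)$. Assembling $E_J$ costs $O(p^6)$.

\emph{Other boxes.} Let $H_0$, $U_0$ and $E_0$ be the block diagonal matrices formed from the two children, and let $s_0$ stack their vectors. By (\ref{cauchy}),
\[
\widehat H_J=H_0+U_0\Omega U_0^T,\qquad U_J=U_0\Pi.
\]
Here $\Omega$ has $2\times2$ blocks equal to $0$ or $\pm\Gamma_{\mu\mu'}\Sigma$, and $\Pi$ is a matrix of zeros and ones. Suppose that $\widehat H_Jz=h_J+U_J\gamma$, and put $u=U_0^Tz$. Then
\begin{equation}\label{merge}
H_0z=h_J+U_0(\Pi\gamma-\Omega u),\qquad(I+E_0\Omega)u=s_0+E_0\Pi\gamma.
\end{equation}
The matrix $I+E_0\Omega$ is invertible, because its determinant is $\det\widehat H_J/\det H_0$. As $U_J^Tz=\Pi^Tu$, we get
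\[
E_J=\Pi^T(I+E_0\Omega)^{-1}E_0\Pi,\qquad s_J=\Pi^T(I+E_0\Omega)^{-1}s_0.
\]
All these matrices have dimensions $O(p^3)$, so the cost is $O(p^9)=O(B)$.

\emph{Downward pass.} At the root, $\gamma$ is empty. Given $\gamma$ at a box, (\ref{merge}) yields $u$, and the two parts of $\Pi\gamma-\Omega u$ are the vectors $\gamma$ of the children. At a leaf, form $h_J+U_J\gamma$ by (E1) and apply Lemma~\ref{leaf}. In total there are $O(M/B)$ boxes, each costing $O(B\log^2B)$.
\end{proof}

\subsection{Truncation Errors}

The algorithm chooses $S$ by Theorem~\ref{select}, and takes the least $p\geq\ell$ with
\begin{equation}\label{p}
2^p\geq16M^3e^{2\Delta}/\epsilon.
\end{equation}
Put $\eta=M2^{-p}\leq1/64$. Lemma~\ref{sums} gives $a$ and $b$ up to factors between $e^{-\eta}$ and $e^{\eta}$. We form $\widehat H$ from these values and solve $\widehat H\hat z=h$. Each entry of the resulting approximation to $A$ has relative error at most $e^{2\eta}(1+\eta)-1\leq4\eta$. So $\|\widehat H-H\|\leq4\eta Me^\Delta$. Both inverses have norm at most $1$, and therefore
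\begin{equation}\label{zerr}
\|\hat z\|\leq\|h\|,\qquad\|\hat z-z\|\leq4\eta Me^\Delta\|h\|\leq\epsilon\|h\|.
\end{equation}
Substituting $\hat z$ in (\ref{readoff}) and undoing the isometry gives $\tilde g$ and the first bound in (\ref{goal}).

For a target $x$ with image $t$, Lagrange's formula reads
\[
f^\star(x)=\sum_{k\in S}z_k\lambda_k(x),\qquad\lambda_k(x)=\chi(x)\frac{\omega(t)b_k}{t-t_k}.
\]
For every vector $u$, the function $\sum u_k\lambda_k$ lies in $\mathcal B_N$ and has norm $\|(u,Au)\|\leq2Me^\Delta\|u\|$. The definition of $\Lambda$ then gives
\[
\Big(\sum_{k\in S}|\lambda_k(x)|^2\Big)^{1/2}\leq2Me^\Delta\Lambda(x).
\]
Lemma~\ref{sums} computes $\sum_k\hat z_k\lambda_k(x)(1+\vartheta_k)$ with $|\vartheta_k|\leq4\eta$. If $x=y_k$ with $k\in S$, we instead return $\hat z_k\chi(y_k)/v_k$, which has the same form with all $\vartheta_k=0$. By (\ref{zerr}) and (\ref{p}), the error is at most
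\[
2Me^\Delta\Lambda(x)\big(\|\hat z-z\|+4\eta\|\hat z\|\big)\leq16\eta M^2e^{2\Delta}\Lambda(x)\|h\|\leq\epsilon\Lambda(x)\|g\|_w.
\]

\subsection{Complexity}

We have $\ell=O(\log\delta^{-1})$ and $p=O(\ell^{12}+\log\epsilon^{-1})$, so $\log p=O(\log\log\frac1{\delta\epsilon})$. The integers $\ell$ and $p$ are found by doubling and bisection. The changes of variable take $O(M+M')$ operations and the selection takes $O(M\log\ell)$. Lemmas~\ref{sums} and~\ref{solve} are used a bounded number of times, at total cost $O((M+M')\log^2p)$. This proves Theorem~\ref{main}, given Theorem~\ref{select}.

\section{Selection of the interpolation nodes}\label{sec:select}

Choosing rows by pivoting to obtain a good basis is an old idea, used for weighted least squares in \cite{HV} and for approximate Fekete points in \cite{Bos}. Dense pivoting is too slow here. We solve instead a coarse version of the constrained equilibrium problem that governs discrete orthogonal polynomials \cite{Rak,DS}, and then round the solution.

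Translate the nodes into $[0,2^\ell)$. Put $Q_j=-\log v_j$, and
\[
\psi(s)=\begin{cases}1-|s|,&|s|\leq1,\\-\log|s|,&|s|\geq1,\end{cases}\qquad
\Psi_S(t)=\sum_{k\in S}\psi(t-t_k).
\]
On $|s|<2^\ell$, both the modulus and the oscillation of $\psi$ are at most $\ell$. For $j\notin S$ and $k\in S$ we have
\[
|A_{jk}|=\frac{v_j}{v_k}\prod_{k'\in S\setminus\{k\}}\frac{|t_j-t_{k'}|}{|t_k-t_{k'}|}.
\]
Since $\psi(t_j-t_k)\leq\psi(0)$, it follows that
\begin{equation}\label{pot}
\log|A_{jk}|\leq\big(Q_k+\Psi_S(t_k)\big)-\big(Q_j+\Psi_S(t_j)\big).
\end{equation}
Let $\beta=\ell^{11}$. If $M\leq\beta$, sort the $Q_j$ and select the $N$ smallest. Then (\ref{pot}) is at most $\beta\ell$, and we are done. Assume from now on that $M>\beta$.

\subsection{Grouping}

Call a dyadic interval $I$ \emph{crowded} if, for some integer $0\leq k\leq\ell$, more than $2^k\beta$ nodes lie within distance $2^k|I|$ of $I$. Starting from $[0,2^\ell)$, bisect crowded intervals until none remains. Intervals of length $1$ are never crowded. The nonempty node sets of the final intervals are the \emph{groups} $\mathcal G_1,\dots,\mathcal G_m$, in increasing order. Each has at most $\beta$ nodes. Let $\hat t_i$ be the first node of $\mathcal G_i$.

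A node is within distance $2^k|I|$ of at most $2^{k+2}$ dyadic intervals $I$ of a given length. So for each length and each $k$, at most $4M/\beta$ intervals are crowded. The number of intervals examined, and hence $m$, is $O(\ell^2M/\beta)$.

For every $S$ and every $j\in\mathcal G_i$,
\begin{equation}\label{flat}
|\Psi_S(t_j)-\Psi_S(\hat t_i)|\leq3\beta\ell.
\end{equation}
To see this, let $I$ be the interval of the group. At most $\beta$ nodes lie within distance $|I|$ of it, and each contributes at most $\ell$. For $1\leq k\leq\ell$, at most $2^k\beta$ nodes lie at a distance in $(2^{k-1}|I|,2^k|I|]$, and each contributes at most $2^{1-k}$.

\subsection{Optimization}

Sort each group by $Q_j$. Let $F_i$ be the convex piecewise linear function on $[0,|\mathcal G_i|]$ with $F_i(0)=0$ whose slope on $(r-1,r)$ is the $r$th smallest $Q_j$ in the group. With $K_{ii'}=\psi(\hat t_i-\hat t_{i'})$, we minimize
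\[
\mathcal E(\nu)=\tfrac12\nu^TK\nu+\sum_iF_i(\nu_i)\quad\text{subject to}\quad0\leq\nu_i\leq|\mathcal G_i|,\quad\sum_i\nu_i=N.
\]
Build a balanced binary tree on $1,\dots,m$, with single indices as leaves. It has at most $\ell$ levels, and we call its vertices \emph{clusters}. Put $d(J)=\sum_{i\in J}d_i$ and $\mathcal T(d)=\sum_Jd(J)^2$, summing over all clusters. The next lemma is a discrete analogue of known multilevel norm estimates \cite{Osw}.

\begin{lemma}\label{equiv}
If $\sum_id_i=0$, then $\mathcal T(d)/(289\ell^2)\leq d^TKd\leq4\ell^2\,\mathcal T(d)$.
\end{lemma}

\begin{proof}
Let $\sigma(s)=\sum_{\hat t_i<s}d_i$. For $R\geq\max(1,|s|)$, direct integration gives
\[
\psi(s)+\log R=\int_1^R(r-|s|)_+\frac{dr}{r^2}+1-\frac{|s|}R.
\]
Also $\sum_{i,i'}d_id_{i'}(r-|\hat t_i-\hat t_{i'}|)_+=\int(\sigma(s+r)-\sigma(s))^2ds$. Using $\sum d_i=0$ and letting $R\to\infty$, we obtain
\begin{equation}\label{energy}
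d^TKd=\iint_{s'\geq s+1}\frac{(\sigma(s')-\sigma(s))^2}{(s'-s)^2}\,ds\,ds'.
\end{equation}

For the upper bound, split the indices with $\hat t_i\in[s,s')$ into maximal clusters. There are at most two on each level. So the numerator in (\ref{energy}) is at most $2\ell\sum d(J)^2$, summed over these clusters. The root contributes zero. If another cluster $J$ is maximal, then $s$ and $s'$ enclose its first point, and at least one of them is within $2^\ell$ of that point. The integral of $(s'-s)^{-2}$ over such pairs is at most $2\int_0^{2^\ell}dr/\max(1,r)\leq2\ell$. This gives the upper bound.

For the lower bound, extend the interval spanned by a cluster $J$ by $4$ on each side, to $[s_-,s_+]$. On each level these intervals have disjoint interiors. Let $k_0\geq0$ be the largest integer with $4^{k_0+1}+1\leq s_+-s_-$, so that $s_+-s_-<17\cdot4^{k_0}$. Put
\[
I_k=s_-+[4^k,2\cdot4^k],\qquad I'_k=s_+-[4^k,2\cdot4^k].
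\]
The chain $I_0,\dots,I_{k_0},I'_{k_0},\dots,I'_0$ runs from left to right and has $2k_0+1\leq\ell$ links. If $I,I'$ are consecutive, $s\in I$ and $s'\in I'$, then $1\leq(s'-s)^2\leq289|I||I'|$. The function $\sigma$ is constant on $I_0$ and on $I_0'$, and the two values differ by $d(J)$. Telescope the means of $\sigma$ along the chain and apply the Cauchy--Schwarz inequality:
\[
d(J)^2\leq\ell\sum_{\text{links}}\frac1{|I||I'|}\iint_{I\times I'}(\sigma(s')-\sigma(s))^2\,ds\,ds'.
\]
This is at most $289\ell$ times the part of (\ref{energy}) over $[s_-,s_+]^2$. Sum over the clusters of each level, and then over the levels.
\end{proof}

Thus $\mathcal E$ is strictly convex on the feasible set and has a unique minimizer $\nu^*$. We find it by preconditioned descent with simplified local models. Related refinement schemes for diffusion on graphs appear in \cite{CPW}.

\begin{lemma}\label{descent}
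After the sorting, a vector $\nu$ with $\max_i|\nu_i-\nu^*_i|\leq1/(8M)$ can be found in $O(M+m\ell^9)$ operations.
\end{lemma}

\begin{proof}
Start from the group counts of the $N$ smallest $Q_j$, found by linear-time selection \cite{Blum}. This point minimizes $\sum F_i$. So its gap $\mathcal E(\nu)-\mathcal E(\nu^*)$ is at most $M^2\ell$, whatever the weights.

\emph{The local model.} Given a feasible $\nu$, let $\widetilde F_i$ interpolate $F_i$ linearly between the ends of its domain and those integers
\[
\lfloor\nu_i\rfloor+1-2^k,\qquad\lceil\nu_i\rceil-1+2^k\qquad(k\geq0)
\]
that lie in the domain. It is convex, has $O(\ell)$ pieces, and satisfies $\widetilde F_i\geq F_i$. Equality holds between $\lfloor\nu_i\rfloor-1$ and $\lceil\nu_i\rceil+1$. Beyond this range, the distances of successive breakpoints from $\nu_i$ grow by factors of at most $3$. So for each admissible displacement $d_i$, the two functions agree at $\nu_i+\tau'd_i$ for some $\tau'\in[1/3,1]$. Convexity of both functions now gives, for $0\leq\tau\leq1/3$,
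\begin{equation}\label{model}
\widetilde F_i(\nu_i+\tau d_i)-F_i(\nu_i)\leq\tau\big(F_i(\nu_i+d_i)-F_i(\nu_i)\big).
\end{equation}

\emph{One step.} Compute $u$ with $\|u-K\nu\|_\infty\leq\eta_0$, where $\eta_0$ is fixed below. Replace $\nu$ by $\nu+d$, where $d$ minimizes
\[
\mathcal M(d)=u^Td+2\ell^2\mathcal T(d)+\sum_i\big(\widetilde F_i(\nu_i+d_i)-F_i(\nu_i)\big)
\]
over the feasible displacements. All of these have $\|d\|_1\leq2M$. Put $d^*=\nu^*-\nu$ and $\tau=1/(1156\ell^4)$. By Lemma~\ref{equiv}, $2\ell^2\tau^2\mathcal T(d^*)\leq\frac\tau2d^{*T}Kd^*$. That lemma and (\ref{model}) give
\begin{align*}
\mathcal E(\nu+d)-\mathcal E(\nu)&\leq\mathcal M(d)+2M\eta_0\leq\mathcal M(\tau d^*)+2M\eta_0\\
&\leq\tau\big(\mathcal E(\nu^*)-\mathcal E(\nu)\big)+4M\eta_0.
\end{align*}
After $k$ steps the gap is at most $(1-\tau)^kM^2\ell+4M\eta_0/\tau$. On the other hand, optimality of $\nu^*$ and Lemma~\ref{equiv} show that the gap is at least
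\[
\tfrac12d^{*T}Kd^*\geq\max_i(d_i^*)^2/(578\ell^2).
\]
Since $M\leq2^\ell$, a choice $\eta_0=2^{-O(\ell)}$ and $O(\ell^5)$ steps give the required accuracy.

\emph{Cost of a step.} The values of $F_i$ at integers are tabulated once. Integer parts are found by bisection. To compute $u$, apply (\ref{log}) with a truncation number $O(\ell)$ to every pair of sibling clusters, forming the sums term by term. This takes $O(m\ell^4)$ operations.

To minimize $\mathcal M$, write it as $2\ell^2\mathcal T(d)+\sum_i\varphi_i(d_i)$. Each $\varphi_i$ is convex and piecewise linear on an interval, and is $+\infty$ outside it. By convexity it suffices to find $d$ with $\sum d_i=0$, and numbers $\pi_J$, such that
\begin{itemize}
\item both children of an internal cluster $J$ carry the number $\pi_J-4\ell^2d(J)$;
\item at each leaf, $\pi_i-4\ell^2d_i$ is a subgradient of $\varphi_i$ at $d_i$.
\end{itemize}
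The conditions within the subtree of $J$ determine $d(J)=\mathcal X_J(\pi_J)$, for a continuous nondecreasing piecewise linear function $\mathcal X_J$. At a leaf this function is explicit and has $O(\ell)$ breakpoints. If $\mathcal Y$ is the sum of the functions of the two children, the graph of $\mathcal X_J$ is
\[
\{(s+4\ell^2\mathcal Y(s),\ \mathcal Y(s)):s\in\mathbb R\}.
\]
The numbers of breakpoints add, so merging sorted lists gives all these functions in $O(m\ell^2)$ operations. The range of the function at the root is the interval of attainable totals, which contains $0$. Solve there for total $0$, and descend the tree.
\end{proof}

\subsection{Error analysis}

We round the vector $\nu$ of Lemma~\ref{descent}. Let $\nu_i'$ be the nearest integer if that is within $1/(8M)$ of $\nu_i$, and let $\nu_i'=\nu_i$ otherwise. In both cases
\[
\lfloor\nu_i^*\rfloor\leq\nu_i'\leq\lceil\nu_i^*\rceil,\qquad|\nu_i'-\nu_i^*|\leq1/(4M).
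\]
Define integers $n_i$ by $n_1+\dots+n_i=\lfloor\nu_1'+\dots+\nu_i'+\frac12\rfloor$. Each $n_i$ is the floor or the ceiling of $\nu_i'$. Hence
\begin{equation}\label{round}
\lfloor\nu_i^*\rfloor\leq n_i\leq\lceil\nu_i^*\rceil,\qquad\Big|\sum_{i'\leq i}(n_{i'}-\nu^*_{i'})\Big|\leq\frac34,\qquad\sum_in_i=N.
\end{equation}
Let $S$ consist of the $n_i$ nodes with the smallest $Q_j$ in each group.

Compare unit charges on $S$ with the charges $\nu_i^*$ at the points $\hat t_i$. The totals agree. Over any initial segment of the nodes they differ by at most $\beta+1$, by (\ref{round}) and the bound on the size of a group. The sequence $k\mapsto\psi(\hat t_i-t_k)$ is unimodal, with total variation at most $2\ell$. Summation by parts gives $|\Psi_S(\hat t_i)-(K\nu^*)_i|\leq2\ell(\beta+1)\leq3\beta\ell$. Together with (\ref{flat}),
\begin{equation}\label{close}
|\Psi_S(t_j)-(K\nu^*)_i|\leq6\beta\ell\qquad(j\in\mathcal G_i).
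\end{equation}

Now let $k\in S\cap\mathcal G_i$ and $j\in\mathcal G_{i'}\setminus S$. We claim that
\begin{equation}\label{exch}
Q_k+(K\nu^*)_i\leq Q_j+(K\nu^*)_{i'}.
\end{equation}
For $i=i'$ this is the rule of selection. For $i\neq i'$, (\ref{round}) shows that $\nu_i^*>0$ and $\nu^*_{i'}<|\mathcal G_{i'}|$, so a small amount of mass can be moved from $i$ to $i'$. The left derivative of $F_i$ at $\nu_i^*$ is its slope number $\lceil\nu_i^*\rceil\geq n_i$, which is at least $Q_k$. The right derivative of $F_{i'}$ at $\nu_{i'}^*$ is its slope number $\lfloor\nu^*_{i'}\rfloor+1\leq n_{i'}+1$, which is at most $Q_j$. The move cannot decrease $\mathcal E$, and (\ref{exch}) follows.

Combining (\ref{pot}), (\ref{close}) and (\ref{exch}) gives $\log|A_{jk}|\leq12\beta\ell=\Delta$.

\subsection{Speed of Computations}

Testing an interval for crowding takes $O(\ell)$ binary searches, so the grouping costs $O(\ell^4M/\beta)=O(M)$. Sorting the groups costs $O(M\log\beta)=O(M\log\ell)$. Lemma~\ref{descent} and the rounding cost $O(M+\ell^{11}M/\beta)=O(M)$. This completes the proofs of Theorems~\ref{select} and~\ref{main}. \qed

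\section{Conclusions}

For sorted $\delta$-separated nodes and arbitrary positive weights, least-squares filtering takes $O((\log\log\frac1{\delta\epsilon})^2)$ operations per sample, with no dependence on the condition number. The INUFFT needs one more DFT. Since the proof works on the line, the same bound holds for the fitted values in weighted polynomial regression of any degree, at sorted real nodes whose smallest gap is at least $\delta$ times their span.

The result is an operation count in exact arithmetic. The leaves are far too large for practical use, we report no experiments, and we do not prove stability in floating point. Whether the doubly logarithmic dependence on $\delta$ can be replaced by one on $M$ alone remains open.

\end{document}
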